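# The Regret Staircase of List Replicable Bandits: Exact Thresholds for Every List Size and Failure Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-armed bandit algorithm is $(\ell,\delta)$-list replicable (Chen et al., 2025) if, on every instance, the sequence of arms it plays lies in a list of $\ell$ sequences with probability at least $1-\delta$. For every fixed $k$, we determine the minimax expected regret of such algorithms up to a constant factor, simultaneously for all horizons $T$, all $\ell\ge k$ and all $\delta\ge0$. The regret is a staircase in $\ell$, with steps exactly at
$$k,\qquad \lfloor (k+1)^2/4\rfloor,\qquad k\,2^{k-1},\qquad k\,3^{k-1},\quad\dots$$
Unless $\delta$ is extremely small, it is $\sqrt{T\log(1/\delta)}$ on the first step, and each further step halves the exponent of $\log(1/\delta)$. For $\delta=0$, beating $T^{2/3}$ takes exactly $k2^{k-1}$ sequences, and reaching $O(\sqrt T)$ takes $k(\log_2\log T+O(1))^{k-1}$. We also show that, at $\delta=1/T$, the smallest list size $k$ multiplies the logarithmic regret bound of UCB by a factor of $\Theta(k^2)$. For linear bandits with finitely many actions and $\delta=0$, the steps count chains of faces of the action polytope.

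## 1 Introduction

Two laboratories that run the same adaptive experiment on the same population will usually carry out different sequences of treatments. Sharing code does not prevent this, because the algorithm reacts to noise in its observations. Formal notions of replicability (Impagliazzo et al., 2022; Dixon et al., 2023) let us ask how much of this variation is necessary.

Chen et al. (2025) brought one such notion to the multi-armed bandit (MAB) problem. They require the *trace*, that is, the whole sequence of arms played, to fall in a list of size $\ell$ except with probability $\delta$. They gave algorithms with lists of sizes $2^k$, $O(k/\delta)$ and $(k+1)^{B-1}$ (using $B$ batches). They also proved that sublinear regret needs $\ell\ge k$ when $\delta\le1/(k+1)$.

That lower bound does not distinguish regret $T^{0.99}$ from regret $\sqrt T$, or $\delta=1/(k+1)$ from $\delta=0$. Yet very small $\delta$ is what a safety-critical application calls for. Chen et al. asked whether a quadratic lower bound holds and, more generally, how list size trades against regret. We study the following question: *what is the least regret that can be attained with a given list size and a given failure probability?*

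We answer it for every fixed number of arms. Almost every increase of the list size turns out to be useless. With four arms, for example, the order of the optimal regret changes when $\ell$ reaches $6$, $32$, $108$, $256,\dots$, and at no other $\ell>4$. Lists of size $31$ are no better than lists of size $6$, while lists of size $32$ can be better by a power of $T$.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless we fix a parameter. Throughout, $T\ge k\ge2$, $\delta\in[0,1)$ and $\Lambda=\log(1/\delta)\in(0,\infty]$.

**Assumption 2.1.** An instance consists of $k$ distributions on $[0,1]$, with means $\mu_1,\dots,\mu_k$. In round $t\in[T]$ the algorithm plays an arm $a_t$ and observes an independent sample from its distribution. The algorithm knows $T$ and may be randomized.

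Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. Let $N_i$ be the number of plays of arm $i$.

**Definition 2.2** (Chen et al., 2025). An algorithm is *$(\ell,\delta)$-list replicable* if for every instance there is a set of at most $\ell$ traces that contains $(a_1,\dots,a_T)$ with probability at least $1-\delta$.

**Definition 2.3.** The regret is $R_T=\sum_iN_i\Delta_i$. We let $R^*(k,T,\ell,\delta)$ be the infimum, over $(\ell,\delta)$-list replicable algorithms, of the worst-case value of $\mathbb E R_T$.

Chen et al. mostly bound the regret with the same failure probability as the list. We use expected regret so that $\delta$ measures replicability alone and the case $\delta=0$ is meaningful.

**Definition 2.4** (Rates). For $w\ge e$, put
$$h_0=w\sqrt{\log w},\qquad h_j=w^{2^j}\log\big(w^{2^j}\big)\quad(j\ge1),\qquad R=\sqrt{Th_0}.$$
For an integer $q\ge0$, let $w_q$ be the least $w\ge e$ for which $h_q\ge\Lambda$ or $h_{\max\{q,1\}}\ge R$. Let $F_q(T,\delta)$ be the value of $R$ at $w=w_q$.

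This implicit definition makes our bounds uniform in $q$. Explicit forms are given in Section 3.

**Observation 2.5.** *Let $g_j=h_j^2/h_{j+1}$.*

1. *We have $g_0=1/2$. For $j\ge1$, $g_j=2^{j-1}\log w$ and $h_j=2g_je^{2g_j}$. In particular, $g_j\ge2^{j-1}$ for all $j$.*
2. *For all $j\ge0$, $h_{j+1}\ge5h_j$ and $h_j\ge\frac12e^{g_j}h_0$.*
3. *If $w_q>e$, then at $w=w_q$ both $h_q\le\Lambda$ and $h_{\max\{q,1\}}\le R$.*

*Proof.* Part 1 is a substitution. For part 2, $h_{j+1}/h_j=h_j/g_j\ge2e$. Also $e^{g_0}<2$, and $h_j/h_0\ge w^{2^j-1}\ge e^{g_j}$ for $j\ge1$. Part 3 follows from continuity and the minimality of $w_q$. $\square$

## 3 Our Contributions

Define the thresholds
$$L_0=k,\qquad L_1=\lfloor(k+1)^2/4\rfloor,\qquad L_q=kq^{k-1}\quad(q\ge2).$$
They are strictly increasing, except that $L_0=L_1$ when $k=2$.

**Theorem 3.1** (Main theorem). *There are absolute constants $c,C>0$ such that, for all $T\ge k\ge2$, $\delta\in[0,1)$, $q\ge0$ and $L_q\le\ell<L_{q+1}$,*
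$$c\,k^{-2}\,F_q(T,\delta)\ \le\ R^*(k,T,\ell,\delta)\ \le\ C\,k^{3/2}\sqrt{\log k}\;F_q(T,\delta).$$

To make the rates explicit, suppose $\Lambda\ge2$. Since $h_1=2h_0^2$, we have $F_0=\Theta(\min\{\sqrt{T\Lambda},T^{2/3}\})$. For fixed $q\ge1$ and $\beta=2^{-(q+1)}$, we have $\sqrt{h_0}=\Theta\big(h_q^\beta(\log h_q)^{1/4-\beta}\big)$. Hence
$$F_q=\Theta\Big(\min\Big\{\sqrt T\,\Lambda^\beta(\log\Lambda)^{1/4-\beta},\ \big(\sqrt T(\log T)^{1/4-\beta}\big)^{1/(1-\beta)}\Big\}\Big).$$
Thus, for fixed $k$, the minimax regret has the order of the smaller entry in each row below.

| List size | Rate depending on $\delta$ | Rate at $\delta=0$ |
|---|---|---|
| $k\le\ell<\lfloor(k+1)^2/4\rfloor$ | $\sqrt T\,\Lambda^{1/2}$ | $T^{2/3}$ |
| $\lfloor(k+1)^2/4\rfloor\le\ell<k2^{k-1}$ | $\sqrt T\,\Lambda^{1/4}$ | $T^{2/3}$ |
| $k2^{k-1}\le\ell<k3^{k-1}$ | $\sqrt T\,\Lambda^{1/8}(\log\Lambda)^{1/8}$ | $T^{4/7}(\log T)^{1/7}$ |
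| $k3^{k-1}\le\ell<k4^{k-1}$ | $\sqrt T\,\Lambda^{1/16}(\log\Lambda)^{3/16}$ | $T^{8/15}(\log T)^{1/5}$ |

The first two rows say when a quadratic lower bound holds. Regret $\mathrm{poly}(k)\sqrt{T\Lambda}$ does not need quadratic lists. When $\Lambda\to\infty$ and $\Lambda=o(T^{1/3})$, any improvement in its order needs exactly $\lfloor(k+1)^2/4\rfloor$ traces.

**Corollary 3.2.** *Fix $k$ and a sufficiently large constant $C_k$. As $x=\min\{\Lambda,T\}\to\infty$, the least $\ell$ with $R^*\le C_k\sqrt T$ is $k(\log_2\log x+O(1))^{k-1}$.*

*Proof.* By Theorem 3.1, $\ell=L_q$ suffices if $h_q\ge\min\{\Lambda,\sqrt{eT}\}$ at $w=e$. Conversely, suppose some $\ell<L_{q+1}$ suffices, where $q\ge1$. Since $R^*$ is nonincreasing in $\ell$, the theorem bounds $w_q$ by a constant, and $h_q\ge\min\{\Lambda,\sqrt T\}$ at $w_q$. Both conditions have the form $q\ge\log_2\log x+O(1)$. $\square$

In Section 5, we prove all the upper bounds with one deterministic algorithm.

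In Sections 6.1 and 6.2, we prove the matching lower bounds.

In Section 6.3, we let $k$ grow while keeping $\ell=k$. At $\delta=1/T$, the best factor in front of $\sum_{i:\Delta_i>0}(\log T)/\Delta_i$ is $\Theta(k^2)$, and the minimax regret is $\Omega(k\sqrt{T\log T})$.

In Section 7, we find the staircase at $\delta=0$ for linear bandits with an intercept and any finite action set.

## 4 Related Work

List replicability was introduced by Dixon et al. (2023) and Chase et al. (2023), and both papers prove lower bounds by topological arguments. The closest work to ours is Chen et al. (2025). Their algorithms with regret of order $\sqrt T$ lose at least a factor $\sqrt\Lambda$, and their algorithm with list size $k$ has regret $\widetilde O(T^{2/3})$. We know of no earlier bandit lower bound in their model that exceeds $k$.

Zhang et al. (2025) obtain polynomial lists in PAC reinforcement learning. Chen et al. (2026) determine, up to logarithmic factors, the trade-off between list size and sample size for estimating coin biases. In that problem only the output must lie in the list, so adaptive sampling is free.

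Replicability with a shared random seed, or $\rho$-replicability, is a different requirement. It was studied for bandits by Esfandiari et al. (2023), Komiyama et al. (2024) and Deb and Banerjee (2026). The proof of Theorem 6.6 resembles the two-armed lower bound of Komiyama et al., with the early part of the trace in the role of the seed.

Our plain batches follow the doubly exponential grid of Perchet et al. (2016), which Gao et al. (2019) extended to $k$ arms. The rates at $\delta=0$ are the upper bounds of Perchet et al. for $q+1$ batches. Lower bounds for batched algorithms do not give our thresholds, since our algorithms may be fully adaptive and the thresholds count traces. The fact that low regret forces the play counts to reveal the gaps goes back to Lai and Robbins (1985), and Huang et al. (2026) use it for memory lower bounds. Our stable deletion rule adapts the shifted-grid idea behind the rounding scheme of Dixon et al. (2023).

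## 5 Multi-Arm Bandits: Upper Bound

### 5.1 An $(L_q,\delta)$-List Replicable Algorithm

The algorithm eliminates arms in batches, which are numbered downward to $0$. Batches $j\ge q$ are *stable*: they oversample, and they coordinate their borderline decisions through a single register $z$. The last $q$ batches are *plain*: they take only as many samples as low regret requires.

The inputs are an integer $q\ge0$, a number $w\ge e$ and a scale $\gamma\ge1$. With $h_j$, $g_j$ and $R$ as in Section 2, set
$$\theta_j=\begin{cases}\gamma2^jh_j/R,&j\le q,\\ 8^{j-q}\theta_q,&j>q,\end{cases}\qquad
\lambda_j=\begin{cases}16kg_j,&j<q,\\ 128k^2\big(h_q+j-q+\log(8k)\big),&j\ge q,\end{cases}$$
and $n_j=\lceil\lambda_j/\theta_j^2\rceil$. Note that $\theta_{j+1}\ge8\theta_j$, $\lambda_j\ge8k$ and $T\theta_0=\gamma R$. Let $\phi(x)=\min\{1,\max\{0,2-x\}\}$.

---

**Algorithm 1**

1. If $\theta_0\ge1$, play arm $1$ throughout. Otherwise let $J=\max\{j:\theta_j<1\}$, $A\leftarrow[k]$ and $z\leftarrow0$.
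2. For $j=J,J-1,\dots,0$:
   - Play each $i\in A$, in increasing order, $n_j$ times. Let $\hat\mu_{i,j}$ be the mean of these samples, and let $\hat\Delta_i=\max_{a\in A}\hat\mu_{a,j}-\hat\mu_{i,j}$.
   - If $j<q$, delete from $A$ every $i$ with $\hat\Delta_i>\theta_j$.
   - If $j\ge q$, do the following for each $i\in A$ in increasing order:
     - Let $y=\phi(\hat\Delta_i/\theta_j)$.
     - If $y\in\{0,1\}$, let $b=y$. Otherwise let $b=\mathbf 1\{y+\frac z{2k}\ge\frac12\}$.
     - Delete $i$ if $b=0$. In either case, update $z\leftarrow z+b-y$.
3. Play the smallest surviving arm, the *winner*, in all remaining rounds.

The algorithm stops after $T$ plays.

---

### 5.2 Analysis

**Theorem 5.1.** *Algorithm 1 is $(L_q,e^{-h_q})$-list replicable and has expected regret $O\big((\gamma+\gamma^{-1}k^3\log k)R\big)$. If $q\ge1$ and $h_q\ge R$, then it has at most $kq^{k-1}$ traces over all instances together.*

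This gives the upper bound of Theorem 3.1. Take $w=w_q$ and $\gamma=\sqrt{k^3\log k}$. If $h_q\ge\Lambda$, use the first statement. Otherwise $h_{\max\{q,1\}}\ge R$, and running the algorithm with $\max\{q,1\}$ in place of $q$ produces at most $L_q$ traces.

We now prove Theorem 5.1. If $\theta_0\ge1$, there is one trace and the regret is at most $T\le\gamma R$. So assume $\theta_0<1$.

For the analysis, draw the samples for every arm and batch in advance, and let all batches run to completion. The true trace consists of the first $T$ plays. The trace is determined by the winner and by the last batch in which each other arm is played.

If $J<q$, this description leaves at most $k(J+1)^{k-1}\le kq^{k-1}\le L_q$ traces. This case includes $q\ge1$ with $h_q\ge R$, since then $\theta_q\ge1$. For the list bound we may therefore assume $J\ge q$.

Let $Z_j=\max_{i\in[k]}|\hat\mu_{i,j}-\mu_i|$. Hoeffding's inequality gives
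$$\Pr(Z_j>x)\le2ke^{-2n_jx^2}.\tag{1}$$
Call a run *good* if $Z_j\le\theta_j/(16k)$ in every stable batch and, when $q\ge1$, also $Z_{q-1}\le\theta_q/8$.

**Lemma 5.2.** *A run is good with probability at least $1-e^{-h_q}$.*

*Proof.* By (1), stable batch $j$ violates its condition with probability at most $\frac14e^{-h_q-(j-q)}$. These bounds sum to less than $\frac12e^{-h_q}$. For batch $q-1$,
$$2n_{q-1}(\theta_q/8)^2\ge\frac{\lambda_{q-1}}{32}\cdot\frac{4h_q^2}{h_{q-1}^2}=2kh_q,$$
and $2ke^{-2kh_q}\le\frac12e^{-h_q}$. $\square$

Fix an instance. Call arm $i$ *far* if $\Delta_i>\theta_q/2$, and let $u\le k-1$ be the number of far arms. The next lemma shows that $u$ uncertain deletions produce only $u+1$ outcomes, even when they occur in different batches.

**Lemma 5.3.** *Over all good runs, the sequence of decisions made in the stable batches takes at most $u+1$ values.*

*Proof.* Let $\kappa=1/(8k)$. In a good run, an optimal arm has $\hat\Delta_i\le\kappa\theta_j$ in every stable batch, so it survives them all. Hence $|\hat\Delta_i-\Delta_i|\le\kappa\theta_j$ for every active arm in these batches.

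If $\Delta_i\le\theta_j/2$, then $y=1$ and arm $i$ is kept. If $\Delta_i>4\theta_j$, then $y=0$ and it is deleted. Neither case changes $z$.

Call $(j,i)$ *sensitive* if $q\le j\le J$ and $\theta_j/2<\Delta_i\le4\theta_j$. These intervals are disjoint for different $j$. So each far arm is in at most one sensitive pair, and the other arms are in none. An arm is kept in all batches before its sensitive one. Consequently, all good runs perform the same $v\le u$ sensitive tests in the same order, and the outcomes $b_1,\dots,b_v$ determine all the decisions.

Let $y_t$ be the value of $y$ in the $t$-th sensitive test. Since $|z|\le k-1$ throughout, even the case $y_t\in\{0,1\}$ obeys the rule
$$b_t=\mathbf 1\{s_t\ge\tfrac12\},\qquad s_t=y_t+\frac1{2k}\sum_{r<t}(b_r-y_r).$$
Compare with a second good run, marked by primes. As $\phi$ is 1-Lipschitz, $|y_r-y_r'|\le2\kappa$ for all $r$. If $\sum_{r<t}b'_r>\sum_{r<t}b_r$, then
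$$s_t'-s_t\ \ge\ \frac1{2k}-2\kappa-\frac{2\kappa k}{2k}\ =\ \frac1{8k}>0,$$
and so $b'_t\ge b_t$. Thus a run whose count is ahead stays ahead.

Two different outcome sequences have different counts just after their first disagreement, and therefore different final counts. The final count lies in $\{0,\dots,v\}$. $\square$

**Lemma 5.4.** *Good runs produce at most $L_q$ traces.*

*Proof.* For $q=0$ every batch is stable, and Lemma 5.3 gives at most $u+1\le k$ traces.

Let $q\ge1$. An optimal arm is active in batch $q-1$. Any far arm that reaches this batch has $\hat\Delta_i>\theta_q/2-\theta_q/4>\theta_{q-1}$ and is deleted. In particular, the winner is not far.

For $q=1$, the stable decisions and the winner determine the trace. The number of traces is therefore at most
$$(u+1)(k-u)\le\lfloor(k+1)^2/4\rfloor.$$

For $q\ge2$, consider the last batch in which an arm is played. For a far arm with sensitive batch $j$, it is $j$ or $j-1$. For any other far arm, it is $J$. For an arm that is not far, it lies in $\{0,\dots,q-1\}$. Each arm has at most $q$ possibilities, which gives at most $kq^{k-1}$ traces. $\square$

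The following lemma completes the proof of Theorem 5.1. It is proved in Appendix A.1.

**Lemma 5.5.** *Algorithm 1 satisfies $\mathbb ER_T=O\big((\gamma+\gamma^{-1}k^3\log k)R\big)$.*

## 6 Multi-Arm Bandits: Lower Bound

All instances in this section are Bernoulli with means in $[1/4,3/4]$, and we identify an instance with its mean vector. Each proof finds one instance and many disjoint sets of traces, each of probability greater than $\delta$. A valid list must meet all of these sets.

We use a standard second-moment change of measure. A version of it appears in Chen et al. (2026).

**Lemma 6.1.** *Let $E$ be an event determined by the first $t$ rounds, on which $\sum_{r\le t}(\mu_{a_r}-\nu_{a_r})^2\le v$. Then $\Pr_\mu(E)^2\le e^{6v}\Pr_\nu(E)$.*

*Proof.* Let $W_r$ be the likelihood ratio of $\mu$ to $\nu$ after $r$ rounds. Given the past and the action $a_r=i$,
$$\mathbb E_\nu[W_r^2\mid\cdot\,]=W_{r-1}^2\Big(1+\frac{(\mu_i-\nu_i)^2}{\nu_i(1-\nu_i)}\Big)\le W_{r-1}^2\,e^{6(\mu_i-\nu_i)^2}.\tag{2}$$
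So $W_r^2\exp\big(-6\sum_{s\le r}(\mu_{a_s}-\nu_{a_s})^2\big)$ is a supermartingale under $\nu$, and $\mathbb E_\nu[\mathbf 1_EW_t^2]\le e^{6v}$. Now apply Cauchy–Schwarz to $\Pr_\mu(E)=\mathbb E_\nu[\mathbf 1_EW_t]$. $\square$

In Sections 6.1 and 6.2, $w\ge e$ is arbitrary, $h_j$ and $R$ are as in Definition 2.4, and $K=256k^2$.

### 6.1 The Quadratic Threshold

Given $t\le T$, let the *early leader* $X$ be the arm played most often in the first $t$ rounds, with ties broken by index. We seek an instance on which $X$ has $k-s+1$ likely values while $s$ arms are exactly tied for the best mean. The ties let us steer the rest of the run by perturbations too small to affect $X$. The two counts then multiply.

**Lemma 6.2.** *For every algorithm, $t\in[T]$ and $s\in[k]$, there is $\mu\in[1/4,1/2]^k$ with at least $s$ coordinates equal to $1/2$ for which one of the following holds.*

1. *At least $k-s+1$ arms $o$ satisfy $\Pr_\mu(X=o)\ge\frac3{4k}$.*
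2. *Some arm $i$ with $\mu_i=1/4$ satisfies $\Pr_\mu(X=i)\ge\frac1{4k}$.*

*Proof.* For a probability vector $p$ on $[k]$, let $\tau(p)$ be its $s$-th smallest entry, and define
$$\mu_i(p)=\tfrac12-\tfrac14\min\big\{1,\ 4k\max\{0,\,p_i-\tau(p)\}\big\}.$$
At least $s$ of these means equal $1/2$. The law of $X$ is polynomial in the means, so the map from $p$ to the law of $X$ under $\mu(p)$ is continuous. By Brouwer's theorem it has a fixed point $p$. Take $\mu=\mu(p)$.

If some $p_i\ge\tau(p)+\frac1{4k}$, the second alternative holds. Otherwise $\tau(p)>\max_ip_i-\frac1{4k}\ge\frac3{4k}$, and at least $k-s+1$ entries of $p$ are at least $\tau(p)$. $\square$

**Theorem 6.3.** *Suppose $h_1\le R$ and $\Lambda\ge\max\{h_0,8\log(2k)\}$. If an $(\ell,\delta)$-list replicable algorithm has expected regret at most $R/K$ on every instance, then $\ell\ge\lfloor(k+1)^2/4\rfloor$.*

*Proof.* Since $h_1=2R^4/T^2$, we have $2R^3\le T^2$. Put $t=\lceil R\rceil$, so that $t\le\min\{2R,T\}$. Take $\mu$ from Lemma 6.2 with $s=\lfloor(k+1)/2\rfloor$.

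The early leader is played at least $t/k$ times. The second alternative would therefore give regret at least $t/(16k^2)>R/K$. So the first alternative holds, for a set $O$ of $k-s+1$ arms. Let $S$ be a set of $s$ arms of mean $1/2$.

For $o\in O$ and $a\in S$, let
$$E_{o,a}=\{X=o,\ N_a>T/2\}.$$
These $s(k-s+1)=\lfloor(k+1)^2/4\rfloor$ sets of traces are disjoint.

Obtain $\mu^a$ from $\mu$ by raising the mean of arm $a$ by $\epsilon=R/(4T)\le1/4$. Since $6t\epsilon^2\le3/8$, Lemma 6.1 gives
$$\Pr\nolimits_{\mu^a}(X=o)\ge\frac9{16k^2}e^{-3/8}\ge\frac3{8k^2}.$$
Under $\mu^a$ every other arm has gap at least $\epsilon$. By Markov's inequality,
$$\Pr\nolimits_{\mu^a}(N_a\le T/2)\le\frac{2R}{K\epsilon T}=\frac1{32k^2}.$$
Thus $\Pr_{\mu^a}(E_{o,a})\ge1/(4k^2)$.

We apply Lemma 6.1 again, now over all $T$ rounds, where $6T\epsilon^2=3h_0/8$. This gives
$$\Pr\nolimits_\mu(E_{o,a})\ge(2k)^{-4}e^{-3h_0/8}>\delta,$$
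where the last step uses the assumption on $\Lambda$. $\square$

### 6.2 The Exponential Thresholds

**Theorem 6.4.** *Suppose $q\ge1$ and $h_q\le\min\{\Lambda,R\}$. If an $(\ell,\delta)$-list replicable algorithm has expected regret at most $R/K$ on every instance, then $\ell\ge k(q+1)^{k-1}$.*

*Proof.* For $0\le j\le q$, put
$$d_j=\frac{h_j}{4R}\le\frac14,\qquad U_j=\frac{4R}{Kd_j}=\frac{16R^2}{Kh_j}.$$
The $U_j$ decrease, and $kU_0=16kT/K<T/2$.

For an arm $a$ and a map $\sigma:[k]\setminus\{a\}\to\{0,\dots,q\}$, let $E_{a,\sigma}$ be the set of traces in which every $i\ne a$ satisfies
$$N_i\le U_{\sigma(i)},\qquad\text{and}\qquad N_i>U_{\sigma(i)+1}\ \text{ if }\sigma(i)<q.$$
Such a trace has $N_a>T/2$, so it determines $a$ and then $\sigma$. Hence these $k(q+1)^{k-1}$ sets are disjoint.

Let $\mu_a=1/2$ and $\mu_i=1/2-d_{\sigma(i)}$ for $i\neq a$. We first show that $\Pr_\mu(E_{a,\sigma})\ge1/2$. With probability at least $3/4$ we have $R_T\le4R/K$, which implies all the upper bounds on the $N_i$.

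For the lower bounds, fix $i$ with $j=\sigma(i)<q$, and let $B=\{N_i\le U_{j+1}\}$. Obtain $\nu$ from $\mu$ by setting $\nu_i=1/2+d_j$. Under $\nu$, the event $B$ forces regret at least $Td_j/2$. By Observation 2.5,
$$\Pr\nolimits_\nu(B)\le\frac{2R}{KTd_j}=\frac{8h_0}{Kh_j}\le\frac{16}Ke^{-g_j}.$$
Moreover, $6U_{j+1}(2d_j)^2=24g_j/K\le g_j$. Lemma 6.1 gives $\Pr_\mu(B)\le\sqrt{16/K}=1/(4k)$. A union bound over $i$ proves the claim.

Finally, let $\mu^0=(1/2,\dots,1/2)$. On $E_{a,\sigma}$,
$$6\sum_iN_i(\mu_i-\tfrac12)^2\le6\sum_{i\ne a}\frac{h_{\sigma(i)}}K\le\frac{h_q}2.$$
Since $h_q\ge2e^2$, Lemma 6.1 yields $\Pr_{\mu^0}(E_{a,\sigma})\ge\frac14e^{-h_q/2}>e^{-h_q}\ge\delta$. So the list for $\mu^0$ meets every $E_{a,\sigma}$. $\square$

*Proof of the lower bound in Theorem 3.1.* For $T\ge k\ge2$, every algorithm has expected regret $\Omega(\sqrt{kT})$ on some Bernoulli instance (Auer et al., 2002b). This suffices if $w_q=e$, or if $q=0$ and $\Lambda<8\log(2k)$, because then $F_q=O(\sqrt{kT})$.

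Otherwise take $w=w_q$. By part 3 of Observation 2.5, Theorem 6.3 applies when $q=0$, and Theorem 6.4 applies when $q\ge1$. Since $\ell<L_{q+1}$, the worst-case expected regret exceeds $F_q/(256k^2)$. $\square$

### 6.3 The Price of the Shortest List

Let $H=\sum_{i:\Delta_i>0}1/\Delta_i$. UCB has expected regret $O(H\log T)$ (Auer et al., 2002a). The next two theorems show that a $(k,1/T)$-list replicable algorithm can have a guarantee of this form, and that the best possible multiplier is $\Theta(k^2)$.

**Theorem 6.5.** *For $T\ge k\ge3$, there is a $(k,1/T)$-list replicable algorithm with $\mathbb ER_T=O(k^2H\log T)$ on every instance.*

**Theorem 6.6.** *Let $k\ge3$, let $T$ exceed a sufficiently large polynomial in $k$, and let $1/T\le\delta\le1/(100k)$. Put $\Lambda'=\log\frac1{36k\delta}$. Every $(k,\delta)$-list replicable algorithm has an instance with a unique optimal arm on which both*
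$$\mathbb ER_T=\Omega\big(k\sqrt{T\Lambda'}\big)\qquad\text{and}\qquad\mathbb ER_T=\Omega(k^2H\Lambda').$$

In particular, the smallest list size is incompatible with regret $\widetilde O(\sqrt{kT})$, already at $\delta=1/(100k)$.

The proofs are in Appendix A.2. The lower bound uses Lemma 6.2 with $s=2$, so the early leaders use up $k-1$ of the $k$ traces. As one of the two best arms overtakes the other, these $k-1$ branches must change their preference one at a time. Each change takes an interval of means of length about $\sqrt{\Lambda'/T}$.

## 7 Linear Bandits

Fix a finite set $\mathcal A\subset\mathbb R^d$ of at least two actions, with convex hull $P$. Rewards lie in $[0,1]$, and the mean reward is an unknown affine function of the action. This is a linear bandit with an intercept. All faces below are nonempty, and $P$ itself is a face.

**Definition 7.1.** For $q\ge1$, let $\zeta_q(P)$ be the number of chains of faces $G_0\subseteq G_1\subseteq\dots\subseteq G_{q-1}$ in which $G_0$ is a vertex.

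A simplex with $k$ vertices has $\zeta_q=kq^{k-1}$, and the $d$-dimensional cube has $\zeta_q=(2q)^d$.

### 7.1 Algorithm

Run Algorithm 1 on the vertices of $P$, with $\gamma=1$ and with $w=w_q$ computed for $\delta=0$. All batches are then plain. After each batch, replace the survivors by all vertices of the smallest face containing them.

### 7.2 Analysis

**Theorem 7.2.** *If $q\ge1$ and $\zeta_q(P)\le\ell<\zeta_{q+1}(P)$, the minimax expected regret of $(\ell,0)$-list replicable algorithms is $\Theta(F_q(T,0))$. If $\ell<\zeta_1(P)$, it is $\Theta(T)$. The constants depend only on $\mathcal A$.*

The proof is in Appendix A.3. It shows that the play counts of a low-regret trace encode a chain of faces, and that every chain must occur.

## 8 Conclusion

For a fixed number of arms, Theorem 3.1 settles the trade-off among list size, failure probability and expected regret. The locations of the steps are exact for every $k$. Their heights are determined only up to a factor polynomial in $k$, and removing that factor remains open. For instance, at $\ell=k$ and $\delta=1/T$ with $T$ large, our bounds place the minimax regret between $k\sqrt{T\log T}$ and $k^{3/2}\sqrt{T\log T\log k}$. Another open problem is to find the steps for a general polytope when $\delta>0$.

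## A Appendix

### A.1 Proofs of Section 5

*Proof of Lemma 5.5.* We do not assume that the run is good or that $J\ge q$. In every batch, arms with $\hat\Delta_i\le\theta_j$ are kept and arms with $\hat\Delta_i\ge2\theta_j$ are deleted.

Let $m_j$ be the largest mean of an arm active in batch $j$, and let $Y_j=2Z_j/\theta_j$. Every arm $i$ that survives batch $j$ satisfies
$$m_j-\mu_i\le\theta_j(2+Y_j).\tag{3}$$
The empirical leader always survives, and the best active arm survives if $Y_j\le1$. Hence, for $j\ge1$,
$$m_j-m_{j-1}\le\theta_jY_j\mathbf 1\{Y_j>1\}.\tag{4}$$
By (1), $\Pr(Y_j>x)\le2ke^{-\lambda_jx^2/2}$. Integrating, and using $\lambda_j\ge8k$, we get
$$\mathbb E[Y_j\mathbf 1\{Y_j>1\}]\le4ke^{-\lambda_j/2}\le1,\qquad\text{so}\qquad\mathbb EY_j\le2.$$

Charge every round $\mu^*-m_0=\sum_{j=1}^J(m_j-m_{j-1})$. The remaining regret of a round in batch $J$ is at most $1\le\theta_{J+1}$. For any later round, it is bounded by (3) for the most recently completed batch. Therefore
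$$\mathbb ER_T\le4T\theta_0+4k\sum_{j=0}^Jn_j\theta_{j+1}+4kT\sum_{j=1}^J\theta_je^{-\lambda_j/2}.\tag{5}$$
The first term equals $4\gamma R$.

For the second term, $n_j\le2\lambda_j/\theta_j^2$ because $\theta_j<1$.

- If $j<q$, then $\theta_{j+1}/\theta_j^2=2^{1-j}R/(\gamma g_j)$, so $n_j\theta_{j+1}\le64k2^{-j}R/\gamma$.
- If $j\ge q$, then $n_j\theta_{j+1}\le16\lambda_j/\theta_j\le16\lambda_j8^{q-j}R/(\gamma h_q)$.

Summing both series bounds the second term by $O(\gamma^{-1}k^3\log k\cdot R)$.

Since $ke^{-\lambda_j/4}\le1$, the third term is at most $4\gamma R\sum_{j\ge1}(\theta_j/\theta_0)e^{-\lambda_j/4}$.

- If $1\le j<q$, then $\theta_j/\theta_0\le2^jh_j\le(2g_j)^2e^{2g_j}\le e^{4g_j}$, while $\lambda_j/4\ge8g_j$. The summand is at most $e^{-4g_j}\le e^{-j}$.
- If $j\ge q$, then $2^q\le h_q$ gives $\theta_j/\theta_0\le8^{j-q}h_q^2$, while $\lambda_j/4\ge128(h_q+j-q)$. The summand is at most $e^{-(j-q)}$.

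So the third term is $O(\gamma R)$. $\square$

### A.2 Proofs of Section 6

*Proof of Theorem 6.5.* Run Algorithm 1 with $q=0$, $\gamma=1$, and $w$ chosen so that $h_0=\max\{e,\log T\}$. By Theorem 5.1 it is $(k,1/T)$-list replicable. Here $\theta_0=\sqrt{h_0/T}<1$ and $J\le\log T$, so $\lambda_j=O(k^2\log T)$ for all $j\le J$.

In a good run, an arm that survives batch $j$ has $\Delta_i\le4\theta_j$. Together with $\theta_{J+1}\ge1$, this shows that arm $i$ is played in batch $j$ only if $\theta_j\ge\Delta_i/32$. By a geometric sum, the batches contribute $O(k^2\log T/\Delta_i)$ for each suboptimal arm $i$.

A suboptimal winner $i$ contributes at most $T\Delta_i\le16T\theta_0^2/\Delta_i=16h_0/\Delta_i$. Runs that are not good contribute at most $\max_i\Delta_i\le H$ in expectation. $\square$

*Proof of Theorem 6.6.* Put $\epsilon=\frac k{20}\sqrt{\Lambda'/T}$ and $t=\lceil T^{2/3}\rceil$. Note that $1\le\Lambda'\le\log T$. Take $\mu$ from Lemma 6.2 with $s=2$, and let $a,b$ be two arms of mean $1/2$. For $x\in[-\epsilon,\epsilon]$, obtain $\mu^x$ from $\mu$ by setting
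$$\mu_a^x=\tfrac12+k\epsilon+x,\qquad\mu_b^x=\tfrac12+k\epsilon.$$
These means are at most $3/4$ for large $T$. We write $\Pr_x$ and $\mathbb E_x$ for this instance.

At $x=\pm\epsilon$ the optimal arm is unique and $H\le2/\epsilon$. It suffices to show that one of these two instances has expected regret at least $\epsilon T/100$, because
$$\frac{\epsilon T}{100}=\frac{k\sqrt{T\Lambda'}}{2000}\qquad\text{and}\qquad\frac{\epsilon T}{100}\ge\frac{\epsilon^2TH}{200}=\frac{k^2H\Lambda'}{80000}.$$
Suppose that neither does.

*The first $t$ rounds barely depend on $x$.* Take any two instances among $\mu$ and the $\mu^x$. By (2), their likelihood ratio after $t$ rounds has variance at most $\eta^2$, where $\eta^2=e^{6t(k+1)^2\epsilon^2}-1$. The exponent is $O(k^4T^{-1/3}\log T)$, so $\eta\le1/(100k)$ once $T$ exceeds a polynomial in $k$. Writing $p_o=\Pr_\mu(X=o)$, we obtain
$$|\Pr\nolimits_x(X=o)-p_o|\le\eta\qquad\text{for all }x\text{ and }o.$$
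The second alternative of Lemma 6.2 would give regret at least $t/(20k^2)>\epsilon T$ under $\mu^\epsilon$. So there is a set $O$ of $k-1$ arms with $p_o\ge3/(4k)$.

*Two branches switch at nearby points.* Let $M=\{N_a>T/2\}$. Markov's inequality gives $\Pr_\epsilon(M^c)\le1/50$ and $\Pr_{-\epsilon}(M)\le1/50$. Call $o\in O$ *regular* if
$$\Pr\nolimits_\epsilon(X=o,\,M^c)+\Pr\nolimits_{-\epsilon}(X=o,\,M)\le\frac1{4k}.$$
The number $m$ of regular arms is at least $k-1-4k/25\ge k/2$. In particular $m\ge2$.

For regular $o$, the continuous function $x\mapsto\Pr_x(X=o,M)$ is at most $p_o/3$ at $-\epsilon$. At $\epsilon$ it is at least $2p_o/3-\eta>p_o/2$. Choose $x_o$ where it equals $p_o/2$. At $x_o$, both events $\{X=o\}\cap M$ and $\{X=o\}\cap M^c$ have probability at least $p_o/3$.

By pigeonhole, two distinct regular arms $o,o'$ satisfy $|x_o-x_{o'}|\le2\epsilon/(m-1)\le8\epsilon/k$. Put $y=x_{o'}$.

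*Both branches are undecided at $y$.* Let $E$ be either of the two events for $o$, and let $W$ be the likelihood ratio of $\mu^{x_o}$ to $\mu^y$. Apply Cauchy–Schwarz, and then (2) to the rounds after $t$:
$$\Pr\nolimits_{x_o}(E)^2\le\Pr\nolimits_y(E)\;e^{6T(8\epsilon/k)^2}\;\mathbb E_y\big[\mathbf 1\{X=o\}W_t^2\big].$$
Since $W_t^2\le2+2(W_t-1)^2$, the last factor is at most $2(p_o+\eta)+2\eta^2\le3p_o$. The exponent equals $0.96\Lambda'$. Hence
$$\Pr\nolimits_y(E)\ge\frac{p_o}{27}e^{-0.96\Lambda'}>\frac{e^{-\Lambda'}}{36k}=\delta.$$
Under $\mu^y$, the two events for $o'$ have probability at least $1/(4k)>\delta$. So do the $k-3$ events $\{X=i\}$ with $i\in O\setminus\{o,o'\}$. We have found $k+1$ disjoint sets of traces of probability greater than $\delta$, a contradiction. $\square$

### A.3 Proofs of Section 7

*Proof of Theorem 7.2.* **Upper bound.** Let $S$ be a nonempty set of vertices, and let $G$ be the smallest face containing it. The barycenter of $S$ lies in the relative interior of $G$. It is therefore a convex combination of all vertices of $G$ with positive weights. There are finitely many sets $S$, so there is a constant $C_P$ with
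$$\max_Gf\le C_P\max_Sf$$
for every affine function $f$ that is nonnegative on $G$.

Taking $f=m_j-\mu$ shows that (3) holds for the modified algorithm with an extra factor $C_P$. Inequality (4) is unchanged. The proof of Lemma 5.5 then gives regret $O(F_q(T,0))$.

The trace is determined by the winner and the faces played in batches $0,\dots,J-1$, where $J\le q-1$. Padding with copies of $P$ turns these into a chain counted by $\zeta_q(P)$.

**Lower bound.** For each face $G$, fix an affine function $f_G:P\to[0,1]$ that vanishes exactly on $G$. Let $\eta\in(0,1]$ be the least positive value that any $f_G$ takes on $\mathcal A$, and let $n=|\mathcal A|$. We use Bernoulli instances with means in $[1/4,3/4]$. They all have the same traces of positive probability, and there are at most $\ell$ of these.

If $\ell<\zeta_1(P)$, some vertex $v$ is played at most $T/2$ times in every such trace. The instance $1/2-f_v/4$ then has regret at least $\eta T/8$.

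Now let $\ell<\zeta_{q+1}(P)$. Suppose first that $w_q=e$, so that $F_q=\sqrt{eT}$. For a vertex $v$, consider the two instances $1/2\pm f_v/(4\sqrt T)$. The two regrets of any trace sum to at least $\eta\sqrt T/4$. By Lemma 6.1, an event of probability at least $1/2$ under one instance has probability $\Omega(1)$ under the other. So one of them has expected regret $\Omega(\sqrt T)$.

Otherwise take $w=w_q$, so that $h_q\le R$. Let $K\ge2n$ be a large constant depending on $\mathcal A$, and suppose the expected regret is always at most $\eta^2R/(64K)$. For $0\le j\le q$, put
$$d_j=\frac{\eta h_j}{8R},\qquad U_j=\frac{R^2}{Kh_j},\qquad S_j=\{a\in\mathcal A:N_a>U_j\}.$$
Each $S_j$ is nonempty, because $nU_j\le nU_0\le T/2$. Given a chain $G_0\subseteq\dots\subseteq G_q$ with $G_0$ a vertex, consider the instance
$$\mu=\tfrac12-\tfrac12\sum_{j=0}^qd_jf_{G_j}.$$
An action outside $G_j$ has gap at least $\eta d_j/2$. Since $d_{j+1}\ge5d_j$, an action in $G_{j+1}$ has gap at most $d_j$, and all gaps are at most $d_q\le1/8$. By Markov's inequality, with probability at least $3/4$ we have $R_T\le\eta^2R/(16K)$. In that case $S_j\subseteq G_j$ for all $j$, and in particular $S_0=G_0$.

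Fix $j<q$ and a proper face $G'$ of $G_{j+1}$. Let $B=\{S_{j+1}\subseteq G'\}$ and $\nu=\mu+(2d_j/\eta)f_{G'}$. Under $\nu$, a vertex of $G_{j+1}$ outside $G'$ has mean at least $1/2+d_j$, while actions in $G'$ have mean at most $1/2$. On $B$, at least $T/2$ rounds are spent in $G'$. Hence
$$\Pr\nolimits_\nu(B)\le\frac{\eta h_0}{4Kh_j}\le\frac{e^{-g_j}}K.$$
On $B$ we also have
$$\sum_aN_a(\mu_a-\nu_a)^2\le nU_{j+1}\Big(\frac{h_j}{4R}\Big)^2=\frac{ng_j}{16K}.$$
Lemma 6.1 gives $\Pr_\mu(B)\le K^{-1/2}e^{-g_j/4}$. As $g_j\ge2^{j-1}$, these bounds sum over all $j$ and $G'$ to at most $1/4$, for a choice of $K$ that does not depend on $q$.

So, with probability at least $1/2$, $G_j$ is the smallest face containing $S_j$ for every $j$. Each of the $\zeta_{q+1}(P)$ chains can thus be read off from some trace of positive probability. This forces $\ell\ge\zeta_{q+1}(P)$, a contradiction. $\square$
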